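# Algebraic Connectivity and the Giant Component Under Sparse Site Percolation in Finite Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph on $n$ vertices with edge weights in $[0,1]$ and algebraic connectivity $a$, and keep each vertex independently with probability $p$. Suppose that $pa\ge1+\varepsilon$ and that the weighted degrees are at most $c(\varepsilon)n$. We show that, with probability at least $1-\varepsilon$, the surviving graph has an induced subgraph with algebraic connectivity at least $c(\varepsilon)pa$ and at least $(1-\varepsilon)\zeta(pa)pn$ vertices. Here $\zeta$ is the density of the Erdős–Rényi giant component. The threshold $pa=1$ and the function $\zeta$ are best possible over this class of graphs. When $pa$ exceeds an absolute constant, the degree restriction can be dropped: with probability at least $1-e^{-cpa}$, discarding at most $e^{-cpa}pn$ surviving vertices leaves algebraic connectivity at least $cpa$.

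## 1 Introduction

Let $G$ be a connected graph on $V=[n]$, $n\ge2$, with symmetric weights $w_{ij}\in[0,1]$ and $w_{ii}=0$. Its algebraic connectivity $a=a(G)$ is the second smallest eigenvalue of
$$L=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^{\mathsf T}.$$
Let $S$ contain each vertex independently with probability $p$. Bahmani, Romberg and Tetali [2] bounded $a(G[S])$ from below by matrix concentration, and asked for a bound on the size of the giant component of $G[S]$.

Matrix concentration costs a factor $\log n$, and for the whole surviving graph this cost is real. If $p\le1/2$ and $pa$ is bounded, a large percolated expander typically has isolated vertices, so $a(G[S])=0$. The question in this sparse regime is how much of $G[S]$ retains algebraic connectivity of order $pa$.

We answer it in terms of $pa$ alone. If $pa\ge1+\varepsilon$ and the degrees are at most a small multiple of $n$, the retained fraction is essentially at least the density of the Erdős–Rényi giant with mean degree $pa$ (Theorem 1). This also bounds the giant component from below. If $pa$ is large, the lost fraction is exponentially small in $pa$, whatever the degrees (Theorem 2). The graph need not be regular, and $a$ may be an arbitrarily small fraction of its degrees.

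The main tool is a random walk on $G$ that moves only through surviving vertices. It can be generated by exchanges that preserve the uniform measure on orderings of the sample. Consequently, a function of small energy on $G[S]$ is nearly constant along the walk, even if the function is chosen after seeing $S$.

### 1.1 Related work

For $(n,d,\lambda)$-graphs, the connectivity results of [2] and of Ben-Shimon and Krivelevich [4] require $p$ close to $1$. They concern the whole surviving graph, including for bounded $d$, and are not implied by ours.

Several results allow smaller $p$. Chen, Khanna and Li [5] preserve the normalized spectral gap up to a factor $n^{o(1)}$. Ferber, Han, Mao and Vershynin [12] bound the second singular value for nearly regular expanders. Christoph, Hunter and Sudakov [6] bound the vertex expansion for nearly regular graphs. All of these need surviving degrees at least of order $\log n$.

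In the sparse regime, Krivelevich [13] located the phase transition at $p=1/d$ for $(n,d,\lambda)$-graphs with $d=o(n)$ and $\lambda/d$ small. The closest work to ours is that of Diskin and Krivelevich [8], who found the size of the giant and proved expansion properties in that setting. Diskin, Krivelevich and Markbreit [9] treat regular graphs under global and local expansion assumptions. These papers also control the smaller components, which we do not address.

For bond percolation, expanding subgraphs of the giant are studied in [3, 7, 10, 18]. Converting edge expansion to algebraic connectivity by Cheeger's inequality introduces the degrees, so we work with energies throughout.

The proofs use several established ideas: sprinkling [1], the forward–backward martingale decomposition of Lyons and Zheng [15], Donsker–Varadhan tilting [11], Marton's entropy coupling [16], and Maz'ya's truncation method [17].

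### 1.2 Future directions

Our argument gives no useful estimate of $c(\varepsilon)$, and its true order as $\varepsilon\to0$ is left open. We also treat only equal survival probabilities. For unequal probabilities $p_i$, the natural replacement for $pa$ is the spectral gap of the chain with jump rates $w_{ij}p_j$.

## 2 Problem Setup

Write $d_i=\sum_jw_{ij}$, $\Delta=\max_id_i$, and $w(U,U')=\sum_{i\in U,j\in U'}w_{ij}$. For a real or vector-valued function $f$ on $U\subseteq V$, let
$$\mathcal E_U(f)=\sum_{i<j,\ i,j\in U}w_{ij}|f(i)-f(j)|^2,\qquad \mathcal E=\mathcal E_V.$$
Call $K\subseteq V$ a *$\mu$-core* if $|K|\le1$ or $a(G[K])\ge\mu$. Testing the spectral gap on the indicator of a vertex gives $a\le\frac n{n-1}\min_id_i$. Thus $a\le2\min_id_i$ and $a\le n$.

**The walk.** "The walk" is the continuous-time chain with generator $-L/2$. It is reversible for the uniform distribution. Let $\operatorname{hit}(U)$ be the probability that the stationary walk visits $U$ by time $1/a$.

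Let $h(v)$ be the probability of reaching $U$ from $v$ before an independent exponential time of rate $\gamma$, and put $\mathcal Q_\gamma(g)=\mathcal E(g)+2\gamma\|g\|^2$. Since $(L+2\gamma)h=0$ off $U$, every $g$ equal to $1$ on $U$ satisfies
$$\mathcal Q_\gamma(g)=\mathcal Q_\gamma(h)+\mathcal Q_\gamma(g-h),\qquad \mathcal Q_\gamma(h)=2\gamma\sum_vh(v).\tag{1}$$
Taking $\gamma=a$, we get for every such $g$
$$\operatorname{hit}(U)\le\frac3n\Big(\frac{\mathcal E(g)}a+\|g\|^2\Big).\tag{2}$$

**Driving the walk by the sample.** Let $\Pi$ be a Poisson process of unit intensity on $V\times[0,p]\times[0,1]$. Let $S$ consist of the vertices that carry a point of $\Pi$, together with an independent random set of density $1-(1-p)e^p$. Then $S$ has the required law. Given $S$, the numbers of points at its vertices are independent with mean $1$.

A *block* is the restriction of $\Pi$ to a time interval. A block drives a walker as follows: at a point $(j,\tau,u)$, a walker at $i$ jumps to $j$ if $u<w_{ij}/2$. This produces the walk.

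We use the Mecke formula [14]. For a Poisson process $\Xi$ of intensity $\nu$ and $F\ge0$, it states that
$$\mathbb E\sum_{z\in\Xi}F(z,\Xi)=\int\mathbb EF(z,\Xi+z)\,\nu(dz).$$

A *rule* $f$ assigns to each set $S$ a function $f_S$ on $S$. Put
$$\mathcal D(f)=\frac{\mathbb E\,\mathcal E_S(f_S)}{pn}.$$
Let $o$ be an independent uniform vertex, the *root*. In expressions involving the root, $f$ means $f_{S\cup\{o\}}$. If $X$ starts at $o$ and is driven by $\Pi$, then
$$\mathbb E\sum_{\text{jumps }\tau}|f(X_\tau)-f(X_{\tau-})|^2\le\mathcal D(f),\qquad \mathbb E\max_{\tau,\tau'}|f(X_\tau)-f(X_{\tau'})|^2\le72\,\mathcal D(f).\tag{3}$$

To see this, condition on $S\cup\{o\}$ and on the unordered list $\mathcal Y$ formed by the root and the vertices of the points of $\Pi$. The order of this list is uniform. Lemma 7 in the appendix bounds the two conditional expectations by $1$ and $72$ times $\mathcal E_{\mathcal Y}(f)/|\mathcal Y|$. By the Mecke formula, adding the root amounts to weighting the law of the list by its size divided by $pn$. Hence the last ratio has expectation $\mathcal D(f)$.

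**Splicing.** We may drive the walk by one block until a stopping time and then by a second block. Rearrange time so that these two pieces come first. By the strong Markov property, the rearranged process is again Poisson, and $S$ is unchanged. Thus (3) holds for the spliced walk. The stopping time may also depend on other blocks, on which we condition.

## 3 Main Results

Let $\zeta(x)$ be the largest solution in $[0,1]$ of $1-\zeta=e^{-x\zeta}$. It is positive exactly when $x>1$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. Let $G$ have weights in $[0,1]$ and $\Delta\le cn$, and let $pa\ge1+\varepsilon$. Then, with probability at least $1-\varepsilon$, there is $K\subseteq S$ such that*
$$|K|\ge(1-\varepsilon)\,\zeta(pa)\,pn\qquad\text{and}\qquad a(G[K])\ge c\,pa.$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $G$ have weights in $[0,1]$, and let $pa\ge C$. Then, with probability at least $1-e^{-cpa}$, there is $K\subseteq S$ such that*
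$$|S\setminus K|\le e^{-cpa}\,pn\qquad\text{and}\qquad a(G[K])\ge c\,pa.$$

If $pa$ is at least a large multiple of $\log n$, Theorem 2 forces $K=S$. We next specialize to the graphs considered in [2].

**Definition 3.** An *$(n,d,\lambda)$-graph* is an unweighted $d$-regular graph of order $n$ whose adjacency eigenvalues, apart from the largest, lie in $[-\lambda,\lambda]$.

**Corollary 4.** *Let $c=c(\varepsilon)$ be as in Theorem 1. Let $G$ be an $(n,d,\lambda)$-graph with $d\le cn$, and suppose that $x=p(d-\lambda)\ge1+\varepsilon$. With probability at least $1-\varepsilon$, there is $K\subseteq S$ with $|K|\ge(1-\varepsilon)\zeta(x)pn$ and $a(G[K])\ge cx$. In particular, every $U\subseteq K$ with $|U|\le|K|/2$ sends at least $cx|U|/2$ edges to $K\setminus U$.*

*Proof.* We have $a\ge d-\lambda$, and $\zeta$ is nondecreasing. Apply Theorem 1, and test the gap of $G[K]$ on the indicator of $U$. ∎

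The constant does not depend on $\lambda/d$, which may be arbitrarily close to $1$.

**Sharpness.** In a $d$-regular graph, a cluster is dominated by a branching process with offspring law $\mathrm{Bin}(d,p)$. Take $(n,d,\lambda)$-graphs with $\lambda=o(d)$, $d=o(n)$ and $pd\to x$. Then $pa\to x$, and the largest component has expected size at most $(\zeta(x)+o(1))pn$. So neither the threshold $1$ nor the function $\zeta$ can be improved. For $p\le1/2$, the isolated vertices of these graphs show that the loss in Theorem 2 is optimal up to the constant in the exponent.

For $k\le n/2$, the graph $K_{k,n-k}$ has $a\ge k$ and loses all its edges with probability at least $(1-p)^k$. Thus Theorem 1 needs some restriction on the degrees.

## 4 Proofs of Theorems 1 and 2

If $S$ contains no large core, it has a colouring with small colour classes and small energy. We tie many vertices to a few *anchors*, whose colours then determine much of the colouring. These colours carry little information, so a reserved part of the sample is almost independent of them. A walk through the reserved part then shows that one colour dominates, which is a contradiction. Lemmas 7–10 are in Appendix A.

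### 4.1 From anchors to a core

Call the block $[p-s,p]$ the *reserve*. An *anchoring with reserve $s$ and cost $\Lambda$* is a random pair $(T,\pi)$ with the following properties:

- It is determined by $\Pi$ outside the reserve and by auxiliary independent randomness.
- Every vertex of $T$ carries a point outside the reserve, and $\pi$ maps a set $\operatorname{dom}\pi\subseteq V$ to $T$.
- Every rule $f$ satisfies
$$\mathbb E\big[|f(o)-f(\pi(o))|^2;\ o\in\operatorname{dom}\pi\big]\le\Lambda\,\mathcal D(f).\tag{4}$$

**Proposition 5.** *For every $\varepsilon\in(0,\frac1{10})$ there is $\eta=\eta(\varepsilon)\in(0,\varepsilon)$, and for every $\Lambda\ge1$ there is $\mu=\mu(\varepsilon,\Lambda)>0$, such that the following holds. Let $m\ge a/2$ satisfy $\operatorname{hit}(\{i:d_i>m\})\le\eta$. Suppose that an anchoring with reserve $s$ and cost $\Lambda$ satisfies*
$$sa\ge\varepsilon,\qquad sn\ge\frac1\eta,\qquad \mathbb E|T|\le\frac{\eta^3san}m,\qquad \mathbb P(|\operatorname{dom}\pi|\ge\beta n)\ge1-\varepsilon.$$
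*Then, with probability at least $1-2\varepsilon$, $S$ contains a $\mu$-core of size at least $(\beta-6\varepsilon)pn$.*

*Proof.* We may assume $\beta\ge6\varepsilon$. Call an event *negligible* if its probability tends to $0$ as $\eta\to0$ with $\varepsilon$ fixed, uniformly in everything else.

*Step 1: the colouring.* Let $\mathcal B$ be the event that $|S|\le2pn$ and $S$ has no $\mu$-core of size greater than $(\beta-5\varepsilon)pn$. Since $pn\ge1/\eta$, the event $|S|>2pn$ is negligible. It therefore suffices to bound $\mathbb P(\mathcal B)$.

On $\mathcal B$, apply Lemma 10(i) with $Q=2/\varepsilon$, choosing first $\delta$ and then $\mu$ small. We get a colouring of $S$ with at most $q=\lfloor4/\varepsilon\rfloor+1$ colours, each used at most $(\beta-5\varepsilon)pn$ times. We also get $f(v)=\chi(v)e_{\operatorname{col}(v)}$ with
$$|\{\chi<1\}|\le\eta pn,\qquad \mathcal E_S(f)\le\eta pn/\Lambda.$$
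Off $\mathcal B$, use one colour and $\chi=1$. This defines a rule with $\mathcal D(f)\le\eta/\Lambda$.

For $v\in\operatorname{dom}\pi$, let $\sigma(v)$ be the colour of $\pi(v)$. Let $R$ be the set of vertices carrying a point of the reserve. Its density is $p'=1-e^{-s}\ge s/2$. Given $S$, it contains each vertex of $S$ independently with probability $p'/p$.

Call $v\in R\cap\operatorname{dom}\pi$ *defective* if $f(v)\ne e_{\sigma(v)}$. A defective vertex has $\chi(v)<1$ or $|f(v)-f(\pi(v))|\ge1$. Conditioning on $v\in R$ replaces $S$ by $S\cup\{v\}$ and does not affect $\pi$. Hence (4) gives
$$\mathbb E\,\#\{\text{defective vertices}\}\le2\eta p'n.\tag{5}$$

*Step 2: a walk independent of $\sigma$.* Let $\mathcal F$ be generated by the randomness defining the anchoring, and let $Z$ list the colours on $T$. Then $\sigma$ is determined by $(\mathcal F,Z)$. Lemma 8 gives a random set $R'$ of density $p'/2$, independent of $(\mathcal F,Z)$, such that $B=R'\setminus R$ satisfies $\mathbb E|B|\le\mathbb E|T|\log q$.

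Put $t=\varepsilon/(4a)\le p'/2$. Using fresh randomness at each vertex, construct independent Poisson variables $\xi'_j$ of mean $t$ that vanish off $R'$. Given all earlier data, they are independent, with mean $2t/p'$ on $R'$.

Let $\mathbb P'$ have density $\sum_j\xi'_j/(tn)$. Under $\mathbb P'$, choose one of these points uniformly as the root, and give the others independent uniform marks in $[0,t]\times[0,1]$. By the Mecke formula, they drive a stationary walk $X$ on $[0,t]$. This walk is independent of $(\mathcal F,Z)$, whose law is unchanged.

We claim that
$$\mathbb P'(X\text{ visits }B)\le3\eta.\tag{6}$$
Visits to vertices of degree greater than $m$ contribute at most $\eta$. Put $D_j=\sum_iw_{ij}\xi'_i$. By Lemma 7(a), the other visits contribute at most
$$\frac1{tn}\,\mathbb E\sum_{j\in B,\ d_j\le m}\xi'_j(1+D_j).$$
If $d_j\le m$, then $D_j$ is independent of $\xi'_j$ and has mean and variance at most $tm$. Moreover,
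$$1+D_j\le1+tm+\frac{tm}\eta+\frac{\eta(D_j-\mathbb ED_j)^2}{4tm}\le\frac m{a\eta}+\frac{\eta(D_j-\mathbb ED_j)^2}{4tm}.$$
The contribution is therefore at most
$$\frac{2\,\mathbb E|B|}{p'n}\cdot\frac m{a\eta}+\frac\eta4\le4\eta^2\log q+\frac\eta4,$$
which proves (6) for small $\eta$.

*Step 3: one colour dominates.* By Lemma 7(b), the $\mathbb P'$-probability that $X$ avoids $B$ and $\max_\tau|f(X_\tau)-f(X_0)|\ge1$ is at most
$$\frac{18}{tn}\Big(\frac{2t}{p'}\Big)^2\mathbb E\,\mathcal E_R(f)=\frac{72t}p\,\mathcal D(f)\le72\eta.$$
Let $\tau\le t$ be any time determined by $\sigma$. By Lemma 7(a) and (5), each of $X_0$ and $X_\tau$ is defective with probability at most $4\eta$. Hence
$$\mathbb P'\big(X_0,X_\tau\in\operatorname{dom}\pi,\ \sigma(X_0)\ne\sigma(X_\tau)\big)\le83\eta.$$

Suppose that two classes of $\sigma$ have size at least $\varepsilon n/q$. By Lemma 9, we can then choose $\tau$ so that the conditional probability of the last event is at least a positive constant depending only on $\varepsilon$. So the existence of two such classes is negligible. Outside a negligible event, some colour $k$ therefore has $|\sigma^{-1}(k)|\ge|\operatorname{dom}\pi|-\varepsilon n$.

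*Step 4: counting.* Since $\mathbb E|T|\le2\eta^3sn$, the event $|T|>\eta^2sn$ is negligible. Given $\mathcal F$, there are at most $2^{|T|}$ possibilities for the set $\sigma^{-1}(k)$. For each of them, Chernoff's bound shows that its intersection with $R$ falls short of its mean by $\varepsilon p'n$ with probability at most $e^{-\varepsilon^2sn/4}$.

Take a union bound and use (5). Outside a negligible event, $|\operatorname{dom}\pi|\ge\beta n$ implies that at least $(\beta-3\varepsilon)p'n$ vertices of $R$ have colour $k$.

On the other hand, condition on a set $S$ for which $\mathcal B$ holds. By Chebyshev's inequality, outside a negligible event every colour appears at most $(\beta-4\varepsilon)p'n$ times in $R$. Thus $\mathcal B\cap\{|\operatorname{dom}\pi|\ge\beta n\}$ is negligible, and a small enough $\eta$ completes the proof. ∎

For both applications, let $m_*$ be the largest vertex degree for which $V_*=\{i:d_i\ge m_*\}$ has $\operatorname{hit}(V_*)\ge\eta$. Every $m\ge m_*$ satisfies the hypothesis on $m$ in Proposition 5.

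### 4.2 Proof of Theorem 2

*Step 1: a small constant loss.* We first show that for every $\varepsilon\in(0,\frac1{10})$ there are $A$ and $\mu_0\in(0,1]$ such that
$$pa\ge A\ \Longrightarrow\ \mathbb P\big(S\text{ contains a }\mu_0\text{-core of size}\ge(1-7\varepsilon)pn\big)\ge1-2\varepsilon.\tag{7}$$

Let $g$ vanish on $V_*$ and have mean $\bar g$. If $\bar g\ne0$, apply (2) to $1-g/\bar g$ to get $\eta n\bar g^2\le6\mathcal E(g)/a$. In all cases $\|g\|^2\le7\mathcal E(g)/(\eta a)$. So the stationary walk avoids $V_*$ for time $\tau$ with probability at most $e^{-\eta a\tau/14}$.

Take two blocks of lengths $C_1/(\eta a)$ and $C_1/m_*$. From $v$, follow the first block until the walk reaches $V_*$. Then follow the second block until its first jump, and let $\pi(v)$ be the destination. If either stage fails, leave $\pi(v)$ undefined. Let $T$ be the vertex set of the second block.

By splicing and (3), the cost is at most $72$. Also $\mathbb E|T|\le C_1n/m_*$, and
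$$\mathbb P(o\notin\operatorname{dom}\pi)\le e^{-C_1/14}+e^{-C_1/2}\le\varepsilon^2$$
for large $C_1=C_1(\varepsilon)$. With reserve $s=C_1/(\eta^3a)$, the three blocks fit in $[0,p]$ when $A$ is large. Markov's inequality and Proposition 5, with $m=m_*$ and $\beta=1-\varepsilon$, give (7).

*Step 2: repeated tests.* Fix $\varepsilon=10^{-3}$, and enlarge $A$ whenever needed. Put
$$p_0=2A/a,\qquad p_1=1-e^{-p_0},\qquad r=\lfloor p/(2p_0)\rfloor.$$
We may assume that $r$ is large. Then $p_1n\ge p_1a\ge A$.

For $U\subseteq V$, let $K(U)$ be a fixed largest $\mu_0$-core in $U$ if it has at least $\frac{15}{16}|U|$ vertices, and let $K(U)=\varnothing$ otherwise. For a random set $S_1$ of density $p_1$, (7) and Chebyshev's inequality give $\mathbb E|K(S_1)|\ge0.99p_1n$. Equivalently, $b(v)=\mathbb P(v\notin K(S_1\cup\{v\}))$ has average at most $0.01$.

Drive $X$ from the root by $[0,rp_0]$. Let $S_1,\dots,S_r$ be the vertex sets of $r$ further disjoint blocks of length $p_0$, and put
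$$J=\#\{1\le k\le r:\ X_{kp_0}\notin K(S_k\cup\{X_{kp_0}\})\}.$$
With $P=e^{-p_0L/4}$, we have $\|\operatorname{diag}(b)^{1/2}P\|\le0.1+e^{-A/2}\le0.2$. Hence
$$\mathbb Ee^J=\frac1n\Big\langle\mathbf 1,\big(P(I+(e-1)\operatorname{diag}(b))P\big)^r\mathbf 1\Big\rangle\le e^{0.07r}.\tag{8}$$

*Step 3: a change of measure.* Put $\mu=\mu_0r/8000$ and $y=e^{-0.3r}pn$. Let $\mathcal B$ be the event that $|S|\ge pn/2$ and every $\mu$-core in $S$ misses more than $y$ vertices of $S$. Suppose that $\mathbb P(\mathcal B)>0$. On $\mathcal B$, take $f$ from Lemma 10(ii) and set
$$\psi=\frac{pn\,f^2}{\mathbb P(\mathcal B)\|f\|^2}.$$
Off $\mathcal B$, set $\psi=0$. This rule satisfies $\mathbb E\psi(o)=1$ and $\mathcal D(\sqrt\psi)\le200\mu$.

Generate $X$ by the exchange chain in the proof of Lemma 7. The root occupies slot $0$, and the points of $\Pi$ occupy the other slots in order of time. Only the steps up to time $rp_0$ are performed. Define $\widetilde{\mathbb P}$ by two changes:

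- The initial state has density $\psi(o)$.
- When a pair $\{x,x'\}$ is activated, $x$ is put in slot $0$ with probability $\psi(x)/(\psi(x)+\psi(x'))$.

After every step, the density of the state with respect to its original law is then $\psi$ evaluated at slot $0$.

The relative entropy of each biased choice with respect to a fair one is at most its $\chi^2$-divergence. Multiplied by $\psi(x)+\psi(x')$, this is
$$\frac{(\psi(x)-\psi(x'))^2}{\psi(x)+\psi(x')}\le2\Big(\sqrt{\psi(x)}-\sqrt{\psi(x')}\Big)^2.$$
Summing over pairs and steps as in (3) gives
$$\operatorname{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le\log\frac{pn}{y\,\mathbb P(\mathcal B)}+2\mathcal D(\sqrt\psi)\le\log\frac1{\mathbb P(\mathcal B)}+0.35r.\tag{9}$$

Fix $k$, and write $S$ for the surviving set including the root. Under $\widetilde{\mathbb P}$, this set has the law of $S$ conditioned on $\mathcal B$. The vertex $v=X_{kp_0}$ is drawn from $S$ proportionally to $f^2$. The set $U=S_k\cup\{v\}$ contains each other vertex of $S$ independently with probability $p_1/p$.

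Now $f$ vanishes on at least a quarter of $S$, and $p_1|S|/p\ge A/2$. For large $A$, therefore, $f$ vanishes on at least $3/16$ of $U$ with probability at least $0.9$. In that case it vanishes on at least $1/8$ of $K(U)$, so
$$\sum_{i\in K(U)}f(i)^2\le8\,\mathcal E_U(f)/\mu_0.$$
The probability that this case occurs with $v\in K(U)$ is consequently at most
$$\frac p{p_1}\cdot\frac8{\mu_0}\cdot\Big(\frac{p_1}p\Big)^2\frac{\mathcal E_S(f)}{\|f\|^2}\le\frac{800\mu}{r\mu_0}=0.1.$$
Thus $\widetilde{\mathbb E}J\ge0.8r$.

The entropy inequality $\widetilde{\mathbb E}J\le\operatorname{KL}(\widetilde{\mathbb P}\|\mathbb P)+\log\mathbb Ee^J$, together with (8) and (9), gives $\mathbb P(\mathcal B)\le e^{-0.3r}$. Finally, $\mathbb P(|S|<pn/2)\le e^{-pn/8}\le e^{-pa/8}$, and $r$ is at least an absolute constant times $pa$. ∎

### 4.3 Growth from a small seed

For Theorem 1 we need few anchors that nevertheless reach nearly $\zeta(pa)n$ vertices. Ordinary cluster exploration does not suffice, because it can enter a large region through a very small conductance. We use the following process instead.

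Let $\xi_j$ be independent Poisson variables of mean $p_0\le1$. Fix $t>0$ and $\theta\in(0,\frac14)$. For a path $\omega$ on $[0,t]$ and $U\subseteq V$, put
$$\kappa_j=\frac1t\int_0^tw_{\omega(\tau),j}\,d\tau,\qquad H_U=p_0\sum_{j\in U}\kappa_j,\qquad W_U=\prod_{j\in U}(1-\kappa_j)^{\xi_j},$$
and $W^*_U=W_U\,\mathbf 1\{\omega\text{ avoids }U\}$. Write $\langle\cdot\rangle_v$ for the average over the walk from $v$, and $\langle\cdot\rangle$ for the stationary average. Starting from a fixed set $U_0$, define
$$U_{k+1}=\{v:\langle W^*_{U_k}\rangle_v<1-\theta\}.\tag{10}$$
These sets increase with $k$ and with $\xi$, and $U_{k+1}$ is determined by $U_k$ and the values of $\xi$ on $U_k$. Put $\operatorname{lev}(v)=\inf\{k:v\in U_k\}$.

**Proposition 6.** *Given $\varepsilon,c_0>0$ and $A>1$, there are $\theta,r_0,c>0$ such that the following holds for all integers $r\ge r_0$, with $t=r^{-3/2}/a$. If $1+\varepsilon\le p_0a\le A$, $\Delta\le cn$ and $\operatorname{hit}(U_0)\ge c_0$, then*
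$$\mathbb P\big(|U_r|\ge(\zeta(p_0a)-\varepsilon)n\big)\ge1-\varepsilon/4.$$

*Proof. Step 1: a supermartingale.* For $x\ge0$, let $g(H)=e^{H-x}$ when $H\le x$, and $g(H)=H-x+1$ otherwise. For $H,y\ge0$ we have
$$g(H+y)\le e^yg(H),\qquad H-x+1\le g(H)\le H+1.$$

Reveal the $\xi_j$ one at a time in order of level, and let $U$ be the revealed set. Since $\mathbb E(1-\kappa_j)^{\xi_j}=e^{-p_0\kappa_j}$, the quantity $\langle W_Ug(H_U)\rangle$ is a supermartingale starting at $e^{-x}$.

Its next value is Lipschitz in $\xi_j$ with constant $\langle W_U(2+H_U)\kappa_j\rangle$. Since $\langle\kappa_j\rangle=d_j/n$, Cauchy–Schwarz bounds its conditional variance by
$$\frac\Delta n\big\langle W_U(2+H_U)^2p_0\kappa_j\big\rangle\le\frac{6\Delta}n\big\langle W_Ue^{H_U/2}p_0\kappa_j\big\rangle.$$
The nonnegative process $W_Ue^{H_U/2}$ starts at $1$. At this step its conditional expected decrease is at least $\frac14W_Ue^{H_U/2}p_0\kappa_j$. So the total expected variance is at most $24\Delta/n$.

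By Doob's inequality, $\langle W_{U_k}g(H_{U_k})\rangle\le e^{-x}+\theta$ for all $k$, except with probability $24\Delta/(n\theta^2)$.

On $[0,1]$ we have
$$\varphi(y):=y\log(1/y)=\inf_{x\ge0}\{(x-1)y+e^{-x}\},$$
and finitely many values of $x$ attain this infimum uniformly within $\theta$. Thus, if $c$ is small in terms of $\theta$ and $\varepsilon$, then with probability at least $1-\varepsilon/4$,
$$\langle H_{U_k}W^*_{U_k}\rangle\le\varphi\big(\langle W^*_{U_k}\rangle\big)+2\theta\qquad\text{for all }k.\tag{11}$$
From now on we assume (11).

*Step 2: edges that skip a level.* Condition the stationary path on $\omega(\tau)=v\notin U_{k+1}$. By reversibility, its past and its future are both initial segments of walks from $v$.

By a union bound, $1-W^*_{U_k}$ is at most the sum of the corresponding quantities for the two segments, where $\kappa_j$ keeps the normalization $1/t$. Each of these has mean at most $\theta$, by (10). Integrating over $\tau$ and $v$ against $w(\{v\},U_k)$ gives
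$$\langle H_{U_k}W^*_{U_k}\rangle\ge(1-2\theta)\frac{p_0}n\,w(U_k,V\setminus U_{k+1}).\tag{12}$$
With $\rho_k=|U_k|/n$, definition (10) also gives
$$(1-\theta)(1-\rho_{k+1})\le\langle W^*_{U_k}\rangle\le1-\rho_k.\tag{13}$$

*Step 3: a test function.* Let $h_k$ be the function in (1) for $U_k$ and $\gamma=2/t$. Off $U_{k+1}$ we have $h_k\le\theta+e^{-2}\le\frac12$. Hence $\phi_k=(2h_k-1)_+$ equals $1$ on $U_k$ and $0$ off $U_{k+1}$.

By (1),
$$\mathcal E_{U_{k+2}}(h_k)\le\mathcal Q_\gamma(h_{k+2}-h_k)=\mathcal Q_\gamma(h_{k+2})-\mathcal Q_\gamma(h_k).$$
Since $\mathcal Q_\gamma(h_k)\le4n/t$, it follows that
$$\sum_k\mathcal E_{U_{k+2}}(\phi_k)\le32n/t.\tag{14}$$

Let $\ell=\lfloor\theta r/2\rfloor-2$. By pigeonhole, there is $k_0\le r-\ell-2$ with $\rho_{k_0+\ell+2}-\rho_{k_0}\le\theta$. Put
$$\rho=\rho_{k_0},\qquad I=\{k_0,\dots,k_0+\ell+1\},\qquad \Phi=\frac1\ell\sum_{k=k_0+1}^{k_0+\ell}\phi_k.$$
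Consider an edge $ij$ with $\operatorname{lev}(i)\le\operatorname{lev}(j)$. We can have $\phi_k(i)\ne\phi_k(j)$ only if $\operatorname{lev}(i)-1\le k\le\operatorname{lev}(j)-1$.

If the levels differ by at most $1$, there are at most two such $k$, and for each of them both ends lie in $U_{k+2}$. By (14), these edges contribute at most $64n/(\ell^2t)$ to $\mathcal E(\Phi)$.

For any other edge, let $N$ count the $k\in I$ with $i\in U_k$ and $j\notin U_{k+1}$. If $N=0$, then $\Phi(i)=\Phi(j)$. Otherwise,
$$\ell^2|\Phi(i)-\Phi(j)|^2\le(N+2)^2\le(\ell+10)N.$$
Therefore
$$\mathcal E(\Phi)\le\frac{64r^{3/2}}{\ell^2}\,an+\frac{(\ell+10)(\ell+2)}{\ell^2}\max_{k\in I}w(U_k,V\setminus U_{k+1}).$$
Combining this with (11)–(13) yields
$$p_0\,\mathcal E(\Phi)/n\le\varphi(1-\rho)+o(1).\tag{15}$$
Here $o(1)$ can be made uniformly small by choosing first $\theta$ small and then $r_0$ large.

*Step 4: the spectral gap.* The function $\Phi$ takes values in $[0,1]$ and equals $1$ on $U_0$. It differs from the indicator of $U_{k_0}$ on at most $\theta n$ vertices. By (2) and (15),
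$$c_0\le3\big(\varphi(1-\rho)+\rho\big)+o(1),$$
so $\rho$ is bounded away from $0$ in terms of $c_0$.

The gap of $G$ gives $\mathcal E(\Phi)\ge an(\rho(1-\rho)-o(1))$. Hence
$$(1-\rho)\big(p_0a\rho+\log(1-\rho)\big)\le o(1).$$
The left side is continuous, and it is positive for $0<\rho<\zeta(p_0a)$. By compactness, $\rho\ge\zeta(p_0a)-\varepsilon$ once the error is small enough. ∎

### 4.4 Proof of Theorem 1

Theorem 2 and concentration of $|S|$ cover all $pa$ above a constant $A$ that depends on the required accuracy. So assume $pa\le A$, in which case it suffices to find a $\mu$-core with constant $\mu$. We work with a smaller $\varepsilon<\frac1{10}$ such that $pa\ge1+4\varepsilon$, and take $\eta$ from Proposition 5.

Divide $\Pi$ into a *main block* of length $p_0=p-3\varepsilon/a$ and three blocks of length $s=\varepsilon/a$. These are the *seed block*, the *sprinkling block* and the reserve. By choosing $c$ small we may assume that $n/\Delta$, $n/a$ and $n$ are as large as needed.

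*Step 1: the seed.* Put $C_2=2\log(8/\varepsilon)$ and $m=\max(m_*,C_2a/\varepsilon)$. We construct $T$, a set $U_0$ independent of the other three blocks, and a map $\pi_0$ on $U_0$. They will satisfy
$$\mathbb E|T|\le\eta^3\varepsilon n/m,\qquad \mathbb P(\operatorname{hit}(U_0)\ge c_0)\ge1-\varepsilon/2\tag{16}$$
for some $c_0=c_0(\varepsilon,A)>0$.

If $m>m_*$, let $U_0$ be any fixed set of $\lfloor\eta^3\varepsilon^2n/(C_2A)\rfloor$ vertices, and let $\pi_0$ be the identity. Let $T$ consist of the vertices of $U_0$ that carry a point outside the reserve. Then (16) is immediate.

If $m=m_*$, use only a part of the seed block, of length $C_2/m$. Let $\pi_0(v)$ be the destination of the first jump that it drives from $v$, if there is one. For $v\in V_*$, there is no jump with probability at most $\varepsilon/8$.

Let $\nu(v)$ be the probability that the stationary walk first enters $V_*$ at $v$ and does so by time $1/a$. Then $\nu(V_*)\ge\eta$. By Markov's inequality, with probability at least $1-\varepsilon/2$, the map $\pi_0$ is defined on $\nu$-mass at least $\eta/2$ and takes at most $4C_2n/(\varepsilon m)$ values.

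Let $T$ consist of the $\lfloor\eta^3\varepsilon n/m\rfloor$ values whose preimages have the largest mass, or of all values if there are fewer. Then $U_0=\pi_0^{-1}(T)$ satisfies (16).

*Step 2: the map $\pi$.* Define $U_k$ by (10), with $\xi$ counting the points of the main block and $\theta$ taken from Proposition 6. Put $t=r^{-3/2}/a$ and $M=\lceil4\theta^{-1}\log r\rceil$. Choose $r\ge\max(r_0,4\varepsilon^{-2})$ so large that $rMt\le s$.

Inside the sprinkling block, take disjoint blocks of length $t$ indexed by $(k,i)$, for $0\le k<r$ and $1\le i\le M$. For each $(k,i)$, also give every main point a fresh uniform mark in $[0,t]\times[0,1]$.

*Attempt $(k,i)$* drives a walker by block $(k,i)$ together with the marked main points that lie in $U_k$. It succeeds, and stops, when the walker enters $U_k$. Given the seed and $\xi$, an attempt from $v\in U_{k+1}$ fails with probability
$$\Big\langle\mathbf 1\{\omega\text{ avoids }U_k\}\prod_{j\in U_k}(1-\kappa_j/2)^{\xi_j}\Big\rangle_v\le\frac{1+\langle W^*_{U_k}\rangle_v}2\le1-\frac\theta2.$$
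The first inequality uses the convexity of $x\mapsto\prod_j(1-x\kappa_j)^{\xi_j}$ on $[0,1]$.

Set $\pi=\pi_0$ on $U_0$. If $\operatorname{lev}(v)=k+1\le r$, run attempts $(k,1),\dots,(k,M)$ from $v$. If the first successful one ends at $v'$, set $\pi(v)=\pi(v')$ when the latter is defined. In all other cases, leave $\pi(v)$ undefined.

Different levels use independent attempts. So $\pi$ is undefined at a given vertex of $U_r$ with conditional probability at most $r(1-\theta/2)^M\le1/r$. Now (16), Proposition 6 and Markov's inequality give
$$\mathbb P\big(|\operatorname{dom}\pi|\ge(\zeta(p_0a)-2\varepsilon)n\big)\ge1-\varepsilon.\tag{17}$$

*Step 3: the cost.* Fix a rule $f$. Let $X$ start at $o$ and be driven by the reserve. If it visits $U_k$ by time $(r-k)t$, let $Y_k$ be its first position there. Put
$$E_k=\mathbb E\big[|f(Y_k)-f(\pi(Y_k))|^2;\ Y_k\text{ and }\pi(Y_k)\text{ are defined}\big].$$
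The left side of (4) is $E_r$.

If $m>m_*$, then $E_0=0$. If $m=m_*$, bound $E_0$ by summing over all positions visited by $X$. For the position after $i$ jumps, splice in the seed block. That term is then at most the expected squared increment of $f$ at jump $i+1$ of a walk driven by $\Pi$. So (3) gives $E_0\le\mathcal D(f)$.

We claim that
$$E_{k+1}\le E_k+M\Big(1+\frac{p_0}t\Big)\big(2E_k+144\,\mathcal D(f)\big).\tag{18}$$
The case $Y_{k+1}\in U_k$ contributes at most $E_k$. Otherwise, fix $i$ and consider the event that attempt $(k,i)$ from $Y_{k+1}$ succeeds, at some vertex $j\in\operatorname{dom}\pi$. It suffices to bound the expectation of $|f(Y_{k+1})-f(\pi(j))|^2$ on this event.

Let $\tau$ be the hitting time of $U_{k+1}$, capped at $(r-k-1)t$. Splice block $(k,i)$ into the reserve at time $\tau$. This preserves the joint law of the randomness. It leaves $S$, all the sets $U_l$, and $\pi|_{U_k}$ unchanged. Write $X$ again for the walk driven by the rearranged reserve.

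If the attempt ends through a point of block $(k,i)$, then $j=Y_k$ for this walk. By the triangle inequality and (3), the contribution is at most $2E_k+144\mathcal D(f)$.

Suppose instead that it ends through a main point at $j$ with mark $(\tau',u)$. Put $\tau''=\tau+\tau'\le(r-k)t$. Then
$$j\in U_k,\qquad X\text{ avoids }U_k\text{ before }\tau'',\qquad u<w_{X_{\tau''-},\,j}/2.\tag{19}$$
The quantity to be averaged is at most
$$\Psi=2|f(j)-f(\pi(j))|^2+2\max_{0\le z<\tau''}|f(X_z)-f(j)|^2.$$

The marked main points have intensity $p_0/t$. Apply the Mecke formula to them, so that the selected point is added to an independent main process. Removing this point can only shrink $U_k$. It changes neither $\operatorname{lev}(j)$ nor $\pi(j)$, since these use main points only at levels below $\operatorname{lev}(j)$. Hence (19) still holds when $U_k$ and $\pi$ are computed without the added point. Also, $\tau$ does not depend on $(\tau',u)$, so we may change variables from $\tau'$ to $\tau''$. The contribution is at most
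$$\frac{p_0}t\sum_j\int_0^{(r-k)t}\!\!\int_0^1\mathbb E\big[\Psi;\ \text{(19) holds},\ j\in\operatorname{dom}\pi\big]\,du\,d\tau'',$$
where $f$ now means $f_{S\cup\{o,j\}}$.

Regard $(j,\tau'',u)$ as a point added to the reserve. This gives the same set $S\cup\{o,j\}$, and hence the same $f$. Condition (19) says that this point causes the first entrance of $X$ into $U_k$. At most one point can do so. By the Mecke formula for the reserve and (3), the last display is at most $(p_0/t)(2E_k+144\mathcal D(f))$. This proves (18).

Since $p_0/t\le Ar^{3/2}$, iterating (18) gives (4) with $\Lambda=\Lambda(\varepsilon,A)$.

*Step 4: conclusion.* If $m>m_*$, remove $U_0$ from $\operatorname{dom}\pi$, which loses at most $\varepsilon n$ vertices. Every remaining value of $\pi$ is the endpoint of an attempt, and so lies in $T$.

In both cases we now have an anchoring. By (16) and (17), Proposition 5 applies with $\beta=\zeta(p_0a)-3\varepsilon$. With probability at least $1-2\varepsilon$, it gives a $\mu$-core of size at least
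$$\big(\zeta(pa-3\varepsilon)-9\varepsilon\big)pn,$$
where $\mu=\mu(\varepsilon,A)$. The function $\zeta$ is uniformly continuous, and it is bounded away from $0$ on the range covered by the theorem. Taking the working value of $\varepsilon$ small enough completes the proof. ∎

## Appendix A. Auxiliary tools and technical lemmas

In the first lemma, the entries of a list are treated as distinct points even if they represent the same vertex. Energies are sums over pairs of entries.

**Lemma 7 (exchange).** *Let $Y_0,\dots,Y_N$ be a uniformly random ordering of a list $\mathcal Y$ of vertices. Put $X_0=Y_0$. At step $k$, let $X_k=Y_k$ with probability $w_{X_{k-1},Y_k}/2$, and $X_k=X_{k-1}$ otherwise.*

*(a) Each $X_k$ is uniform on $\mathcal Y$. The expected number of jumps from $x$ to $y$ is $w_{xy}/(2(N+1))$.*

*(b) For every fixed $B\subseteq\mathcal Y$ and every fixed $f:\mathcal Y\setminus B\to\mathbb R^q$,*
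$$\mathbb E\Big[\max_k|f(X_k)-f(X_0)|^2;\ X\text{ avoids }B\Big]\le\frac{18\,\mathcal E_{\mathcal Y\setminus B}(f)}{N+1}.$$

*Proof.* Place $Y_k$ in slot $k$. At step $k$, *activate* the occupants $x,y$ of slots $0$ and $k$ with probability $w_{xy}$. If they are activated, exchange them with probability $1/2$. The occupant of slot $0$ is then $X_k$.

Each step, including its activation indicator, is reversible for the uniform measure on arrangements. So the arrangement stays uniform, which gives (a).

Suppose that the pair at step $k$ is activated and avoids $B$. Let $c_k$ be the average of its two $f$-values, and put $D_k=f(X_k)-c_k$ and $D_k'=f(X_{k-1})-c_k$. In all other cases put $D_k=D_k'=0$.

The $D_k$ are martingale differences. By reversibility, the $D_k'$ are martingale differences in reverse time. Moreover,
$$\sum_k\mathbb E|D_k|^2=\sum_k\mathbb E|D'_k|^2=\frac{\mathcal E_{\mathcal Y\setminus B}(f)}{2(N+1)}=:v^2.$$
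If $X$ avoids $B$, then $f(X_k)-f(X_0)=\sum_{l\le k}(D_l-D'_l)$. Doob's inequality bounds the $L^2$ norms of the two maximal partial sums by $2v$ and $4v$. This proves (b). ∎

**Lemma 8 (decoupling).** *Let $R$ contain each vertex independently with probability $p'$, independently of a $\sigma$-field $\mathcal F$. Let $Z$ be a finite-valued random variable. On an extended probability space there is a set $R'$, independent of $(\mathcal F,Z)$ and containing each vertex independently with probability $p'/2$, such that $\mathbb E|R'\setminus R|$ is at most the conditional entropy of $Z$ given $\mathcal F$.*

*Proof.* Put $r_j=\mathbb P(j\in R\mid\mathcal F,Z,R\cap[j-1])$. Using fresh randomness, couple the indicator of $j\in R$ monotonically with a Bernoulli variable of conditional mean $p'/2$. These variables define $R'$ with the required independence, and
$$\mathbb P(j\in R'\setminus R)=\mathbb E(p'/2-r_j)_+.$$
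For $r\le p'$, the Bernoulli relative entropy satisfies
$$\operatorname{KL}(r\,\|\,p')\ge\frac{(p'-r)^2}{2p'}\ge\frac{p'}2-r.$$
By the chain rule, $\sum_j\mathbb E\operatorname{KL}(r_j\|p')$ is the mutual information of $R$ and $Z$ given $\mathcal F$. This is at most the stated entropy. ∎

**Lemma 9 (short times).** *For all $\alpha,\beta>0$ there is $c(\alpha,\beta)>0$ such that, whenever $|U|,|U'|\ge\beta n$, the stationary walk satisfies*
$$\max_{0\le\tau\le\alpha/a}\mathbb P(X_0\in U,\ X_\tau\in U')\ge c(\alpha,\beta).$$

*Proof.* The function $F(z)=\frac1n\langle\mathbf 1_U,e^{-zL/(2a)}\mathbf 1_{U'}\rangle$ is analytic and bounded by $1$ on $\operatorname{Re}z>0$. For real $z>0$, it satisfies $F(z)\ge\beta^2-e^{-z/2}$. If the lemma failed, Montel's theorem would give a limit of such functions that vanishes on $(0,\alpha]$. This limit would vanish identically, contradicting the lower bound for large $z$. ∎

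**Lemma 10 (pruning).** *Let $U\subseteq V$ and $\mu>0$.*

*(i) Let $M,Q\ge1$, $|U|\le QM$ and $\delta\in(0,1]$, and put $\Gamma=1+\log_2Q$. Suppose that $U$ has no $\mu$-core of size greater than $M$. Then there are a colouring of $U$ with at most $2Q+1$ colours, each used at most $M$ times, and $\chi:U\to[0,1]$, such that $f(v)=\chi(v)e_{\operatorname{col}(v)}$ satisfies*
$$|\{\chi<1\}|\le\delta\Gamma|U|,\qquad \mathcal E_U(f)\le800\,\delta^{-2}\mu\Gamma|U|.$$

*(ii) Let $0<y\le|U|/8$. Suppose that every $\mu$-core in $U$ misses more than $y$ vertices of $U$. Then there is $f:U\to[0,1]$ that vanishes on at least a quarter of $U$ and satisfies $\|f\|^2\ge y$ and $\mathcal E_U(f)\le200\mu\|f\|^2$.*

*Proof.* We first show that if $K$ is not a $\mu$-core, then there are $g:K\to[0,1]$ and a nonempty set $A\subseteq\{g=1\}$ with
$$|\operatorname{supp}g|\le\min\big(|K|/2,\ (1+\delta)|A|\big),\qquad \mathcal E_K(g)\le200\,\delta^{-2}\mu|A|.\tag{20}$$

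Take a second eigenvector of the Laplacian of $G[K]$, orthogonal to the constants, and subtract a median. Its positive or negative part is a nonzero $h\ge0$ with $|\operatorname{supp}h|\le|K|/2$ and $\mathcal E_K(h)\le\mu\|h\|^2$. Put $b=1+\delta/8$ and, for $k\in\mathbb Z$,
$$A_k=\{h>b^k\},\qquad g_k=\min\Big(1,\frac{(h-b^k)_+}{b^{k+1}-b^k}\Big),\qquad \Sigma=\sum_kb^{2k}|A_{k+1}|.$$
Then $\sum_kb^{2k}|A_k|=b^2\Sigma$ and $\|h\|^2\le b^4\Sigma$. Also $\sum_kb^{2k}\mathcal E_K(g_k)\le\mathcal E_K(h)/(b-1)^2$. Hence
$$\sum_kb^{2k}\Big(\frac{|A_k\setminus A_{k+1}|}\delta+\frac{\delta^2\mathcal E_K(g_k)}{200\mu}\Big)\le\Big(\frac{b^2-1}\delta+\frac{64b^4}{200}\Big)\Sigma<\Sigma.$$
So some $k$ gives (20) with $g=g_k$ and $A=A_{k+1}$.

(i) Start with the single part $U$ and $\chi=1$. While a part $K$ has more than $M$ vertices, take $g$ from (20) and split $K$ into $\{g>\frac12\}$ and its complement. On $K$, replace $\chi$ by $\min(\chi,|2g-1|)$.

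Give an edge $ij$ length $|\chi(i)-\chi(j)|$ if its ends lie in the same part, and length $\chi(i)+\chi(j)$ otherwise. After a split, an edge inside $K$ has length at most the larger of its old length and $2|g(i)-g(j)|$. No other length increases. So the weighted sum of squared lengths grows by at most $800\delta^{-2}\mu|A|$, and $|\{\chi<1\}|$ grows by at most $\delta|A|$.

Whenever a vertex belongs to $A$, the size of its part is at least halved. This happens at most $\Gamma$ times, which gives both bounds.

Finally, merge parts while two of them have total size at most $M$, and use the resulting sets as colour classes. At most one class has size at most $M/2$. The increments of $f$ are bounded by the edge lengths.

(ii) Apply (20) with $\delta=1$ and delete $A$. Repeat until more than $y$ vertices have been deleted. Let $f$ be the pointwise maximum of the functions $g$, each extended by zero.

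The running maximum equals $1$ on the deleted vertices. So a step cannot increase its increment along an edge that meets them, and it increases the energy by at most $\mathcal E_K(g)\le200\mu|A|$. The norm and energy bounds follow. The support has size at most $2y+|U|/2\le3|U|/4$. ∎

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica* 2, 1982.

[2] S. Bahmani, J. Romberg and P. Tetali. Algebraic connectivity under site percolation in finite weighted graphs. arXiv:1612.05986, 2016.

[3] I. Benjamini, G. Kozma and N. Wormald. The mixing time of the giant component of a random graph. *Random Structures & Algorithms* 45, 2014.

[4] S. Ben-Shimon and M. Krivelevich. Vertex percolation on expander graphs. *European Journal of Combinatorics* 30, 2009.

[5] Y. Chen, S. Khanna and H. Li. On weighted graph sparsification by linear sketching. arXiv:2209.07729, 2022.

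[6] M. Christoph, Z. Hunter and B. Sudakov. Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165, 2026.

[7] A. Coja-Oghlan. On the Laplacian eigenvalues of $G_{n,p}$. *Combinatorics, Probability and Computing* 16, 2007.

[8] S. Diskin and M. Krivelevich. Site percolation on pseudo-random graphs. *Random Structures & Algorithms* 63, 2023.

[9] S. Diskin, M. Krivelevich and I. Markbreit. Supercritical site percolation on regular graphs. arXiv:2603.19038, 2026.

[10] S. Diskin, M. Kang, M. Krivelevich and I. Markbreit. Combinatorial properties of the giant under supercritical percolation. arXiv:2611.24606, 2026.

[11] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* 28, 1975.

[12] A. Ferber, J. Han, D. Mao and R. Vershynin. Hamiltonicity of sparse pseudorandom graphs. arXiv:2402.06177, 2024.

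[13] M. Krivelevich. The phase transition in site percolation on pseudo-random graphs. *Electronic Journal of Combinatorics* 23, 2016.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 1986.

[17] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[18] E. Ofek. On the expansion of the giant component in percolated $(n,d,\lambda)$ graphs. arXiv:math/0509253, 2005.
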